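# Exact Existence Threshold for Sparse-Group Log-Sum Penalized Graphical Model Learning for Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional independence graph of a $p$-dimensional Gaussian time series can be estimated by minimizing a frequency-domain negative log-likelihood with a sparse-group log-sum penalty. We ask for which tuning parameters this cost has a minimizer when the smoothing window $K$ is smaller than $p$. Likelihood and penalty can then both grow logarithmically, so the answer depends on their constants. We find the exact threshold for almost sure existence. With $M$ frequency bands, elementwise weight $\lambda_1$ and group weight $\lambda_2$, a minimizer exists almost surely in every dimension if and only if $(2K-1)(\lambda_1+\lambda_2/M)\ge1$. Otherwise there is almost surely none once $p$ is large. For real i.i.d. data we obtain an exact criterion for all continuous monotone separable penalties, closing a gap of a factor $(p-K)p(p-1)/2$ between the known bounds. The proofs rest on a sharp count of the large entries that a precision matrix needs in order to have $r$ large eigenvalues while fitting the data.

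## 1. Introduction

Let $x(t)\in\mathbb R^p$ be a stationary Gaussian time series with power spectral density (PSD) $S_x(f)$. Its conditional independence graph has nodes $[p]=\{1,\dots,p\}$, and it omits the edge $\{i,j\}$ when components $i$ and $j$ are independent given all the others. By [2], this happens exactly when $[S_x^{-1}(f)]_{ij}$ vanishes at all frequencies. The graph can therefore be learned from a sparse estimate of the inverse PSD.

A group-lasso penalized likelihood was used for this purpose in [3]. In [1], Tugnait proposed a sparse-group version of the log-sum penalty (LSP) of [4], and defined the estimator as the minimizer of the resulting cost. The consistency theorem of [1] concerns a local minimizer, and its conditions force the smoothing window $K$ to be much larger than $p$. Four of the five simulation settings in [1], however, have $K<p$. Related analyses of non-convex penalties work locally or under a norm constraint [5], [6].

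When $K<p$, the unpenalized likelihood is unbounded. A lasso penalty of any positive weight restores a minimizer, and a bounded penalty such as SCAD never does. The LSP lies on the border, because it grows at the same rate as the log-determinant. **For which tuning parameters does the log-sum estimator exist?**

The closest work we know is by Carter [7], for a single real sample covariance of rank $K$. For a penalty growing like $c\ln|\theta|$ on each entry above the diagonal, he proves existence when $c>p-K$ and non-existence when $c<2/(p(p-1))$. Logarithmic penalties on the diagonal are treated in [7], [8]. For a *fixed* graph and no penalty, existence is the maximum likelihood threshold problem, which is known to be tied to rigidity theory [9]–[11].

In this paper we determine the exact threshold for the cost of [1]. The result holds at every finite sample size, without the approximation that Fourier coefficients are independent. We also give an exact almost sure criterion in the setting of [7], and sharp thresholds for data that need not have a density. Unlike in the fixed-graph problem, we must control all graphs at once, and also the number of eigenvalues that can diverge on each.

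*Notation.* For a matrix $A$, $|A|$ is the determinant and $A^H$ the conjugate transpose. If $A$ is Hermitian, its eigenvalues are $\phi_1(A)\ge\dots\ge\phi_p(A)$, and $A\succ0$ ($A\succeq0$) means positive definite (semidefinite). The conjugate of $u$ is $u^*$, and $\iota=\sqrt{-1}$. Edges are unordered pairs. We abbreviate "almost surely" to a.s.

## 2. Sparse-Group Log-Sum Penalized Negative Log-Likelihood

From $x(0),\dots,x(n-1)$ form the Fourier coefficients $d_\ell=n^{-1/2}\sum_t x(t)e^{-\iota2\pi\ell t/n}$. Group them into $M$ bands of $K$ frequencies each:

$$X_k=K^{-1/2}\,[\,d_{(k-1)K+1}\ \cdots\ d_{kK}\,]\in\mathbb C^{p\times K},\qquad \hat S_k=X_kX_k^H .$$

The unknowns are Hermitian matrices $\Phi_1,\dots,\Phi_M\succ0$, written $\{\Phi\}$. Let $\Phi^{(ij)}\in\mathbb C^M$ collect their $(i,j)$ entries. Fix $\epsilon>0$ and put $\psi(t)=\ln(1+t/\epsilon)$. For $\lambda_1,\lambda_2\ge0$, the cost of [1] is

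$$L(\{\Phi\})=\sum_{k=1}^M\Big[-\ln|\Phi_k|+\operatorname{tr}(\hat S_k\Phi_k)+\lambda_1\sum_{i\ne j}\psi\big(|[\Phi_k]_{ij}|\big)\Big]+\lambda_2\sum_{i\ne j}\psi\big(\|\Phi^{(ij)}\|\big).\tag{1}$$

The sums run over ordered pairs. Define the effective weight

$$\lambda_e=\lambda_1+\lambda_2/M .$$

We call a cost *well posed* if all its sublevel sets are compact subsets of its positive definite domain. A well posed cost has a global minimizer, and a cost that is unbounded below has none.

## 3. Optimization

In [1], the cost (1) is minimized by reweighting. Given $\{\bar\Phi\}$, replace each occurrence of $\psi(t)$ by its tangent line $\psi(\bar t)+(t-\bar t)/(\bar t+\epsilon)$, where $\bar t$ is the value of the argument at $\{\bar\Phi\}$. Call the result $U(\{\Phi\}\mid\{\bar\Phi\})$. It is a strictly convex weighted sparse-group lasso cost. By concavity of $\psi$, it lies above $L$ and equals $L$ at $\{\bar\Phi\}$ (cf. [12]). The iteration is

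$$\{\Phi\}^{(s+1)}=\arg\min_{\{\Phi\}}\,U\big(\{\Phi\}\mid\{\Phi\}^{(s)}\big).\tag{2}$$

We will see that for $\lambda_e>0$ every step has a solution, even when (1) has none.

## 4. Existence

Assume the following.

- **(A1)** The series is zero-mean, stationary and Gaussian, its covariances are absolutely summable, and $S_x(f)\succ0$ for all $f$.
- **(A2)** $2\le K<p$ and $KM<n/2$.

Put $m=p-K$. For $\beta\in\{1,2\}$ and $r\ge1$, define

$$e_\beta(r)=Kr+\binom K2-\Big\lfloor\frac{r-1}{\beta}\Big\rfloor,\qquad \lambda^\star=\max_{1\le r\le m}\frac{r}{2e_2(r)},\qquad \lambda_\circ=\frac{m}{K(2p-K-1)} .\tag{3}$$

We have $2e_2(r)\ge(2K-1)r+K(K-1)+1$, with equality for odd $r$. Hence

$$\lambda^\star=\frac{p-K}{(2K-1)(p-K)+K(K-1)+1}\qquad\text{if } p-K\text{ is odd},$$

and in all cases

$$\lambda_\circ\le\lambda^\star<\frac{2K}{2K-1}\,\lambda_\circ<\frac1{2K-1}.\tag{4}$$

**Theorem 1 (Existence threshold).** Under (A1)–(A2), the following hold for every $\epsilon>0$.

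1. $L$ is a.s. well posed if and only if $\lambda_e>\lambda^\star$.
2. $L$ is a.s. bounded below if and only if $\lambda_e\ge\lambda^\star$.
3. If $\lambda_e<\lambda_\circ$, then $\inf L=-\infty$ a.s.
4. If $(2K-1)\lambda_e\ge1$, then $L$ is a.s. well posed for every $p$. If $(2K-1)\lambda_e<1$, there is $p_0=p_0(K,M,\lambda_e)$ such that $\inf L=-\infty$ a.s. whenever $p\ge p_0$.

**Remark 1.** The threshold depends neither on the true PSD nor on $\epsilon$. Decreasing $\epsilon$ steepens the penalty at the origin, but cannot restore a minimizer. For $\lambda_e$ in $[\lambda_\circ,\lambda^\star)$, an interval of relative width below $1/(2K)$, the failure probability is positive, but we do not compute it. We also do not decide whether the infimum is attained at $\lambda_e=\lambda^\star$. Our $p_0$ is a Ramsey number, so part 3 is the practical failure criterion.

Next let $S=XX^\top$ with $X\in\mathbb R^{p\times K}$. Let $g,g_D:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. For real $\Phi\succ0$, the cost considered in [7] is

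$$L_{\mathbb R}(\Phi)=-\ln|\Phi|+\operatorname{tr}(S\Phi)+\sum_{i<j}g(|\Phi_{ij}|)+\sum_i g_D(\Phi_{ii}).$$

**Theorem 2 (Real data, general penalties).** Let $2\le K<p$, let $X$ have a density, and put

$$h(t)=\Big[(K-1)p-\binom K2+1\Big]g(t)+p\,g_D(t)-(p-K)\ln\max(1,t).$$

With probability one, $L_{\mathbb R}$ is bounded below if and only if $h$ is, and $L_{\mathbb R}$ is well posed if and only if $h(t)\to\infty$ as $t\to\infty$.

**Remark 2.** The bracket equals $e_1(m)$. For $g\sim c\ln t$ and $g_D\sim c_D\ln t$, the line $e_1(m)c+pc_D=p-K$ separates a.s. existence from a.s. non-existence. Taking $c=0$ shows that the sufficient condition $c_D>(p-K)/p$ of [7], [8] is sharp. Taking $c_D=0$ gives the critical value $c=m/e_1(m)$, which tends to $1/(K-1)$ as $p\to\infty$. The two bounds of [7] tend to $0$ and $\infty$.

Say that $X$ is in *general position* if every $K$ of its rows are linearly independent.

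**Theorem 3 (Data without a density).** Let $2\le K<p$, and let $X_1,\dots,X_M$ be deterministic.

1. If no $X_k$ has a zero row, then $L$ is well posed for $\lambda_e>1/2$.
2. If every $X_k$ is in general position, then $L$ is well posed for $\lambda_e>1/K-1/p$.

The first constant is best possible, and so is the second when $Kp$ is even.

Thus, for $p\gg K\gg1$, an argument based only on general position must miss $\lambda^\star$ by a factor of about two.

**Corollary 1 (Reweighting).** Suppose that $\lambda_e>0$ and no $X_k$ has a zero row. Then (2) is well defined. If $L$ is well posed, the iterates stay in a compact set and all their limit points are fixed points. If $\inf L=-\infty$, there is a nonempty open set of initial points from which $\max_k\|\Phi_k^{(s)}\|\to\infty$.

We do not claim that the lasso initialization of [1] lies in this open set.

**Remark 3.** The main steps are an edge count (Proposition 1), a matching construction (Lemma 4), and an inequality between eigenvalues and entries (Lemma 2). Several ingredients come from earlier work.

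- The use of stresses to make a likelihood unbounded follows [11].
- For real data and $r=m$, Proposition 1 is the known edge count for generic universally rigid frameworks [13], [14]. We need every $r$, and complex data. Step 1 of the proof uses the regular-point argument of [15].
- Lemma 1 is a Hermitian version of Connelly's lemma on conics at infinity [16], proved by the same kind of induction.
- The real construction in Lemma 4 is an iterated cone [17] over a cycle. For $K=3,4$, such frameworks appear in [14]. The five-point cancellation in the complex construction is a Hermitian analogue of the bipartite stresses of [18].
- The node deletion argument for Theorem 3 follows the idea of [19].

## 5. Proofs

Let $\mathbb F=\mathbb R$ with $\beta=1$, or $\mathbb F=\mathbb C$ with $\beta=2$. Let $X\in\mathbb F^{p\times K}$ have rows $x_i$, and put $S=XX^H$. Ranks and nullities of matrices are taken over $\mathbb F$, while $\dim$ always denotes real dimension.

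For an edge set $\mathcal E$, let $\mathbb V_{\mathcal E}$ be the space of Hermitian matrices supported on $\mathcal E$ and the diagonal. Then $\dim\mathbb V_{\mathcal E}=p+\beta|\mathcal E|$. Let $\pi_{\mathcal E}$ be the projection that sets all other entries to zero. We use three terms.

- A *completion* is a matrix $\Sigma\succeq0$ with $\pi_{\mathcal E}\Sigma=\pi_{\mathcal E}S$.
- The *deficiency* of $\mathcal E$ is the least nullity of a completion.
- A *stress* on $\mathcal E$ is a matrix $\Omega\in\mathbb V_{\mathcal E}$ with $\Omega X=0$.

### 5.1. Counting edges

**Lemma 1.** Let $\mathcal H$ be a connected graph with all degrees at least $d$. For almost every choice of row vectors $\xi_i\in\mathbb F^d$, one per node, the following holds. If a Hermitian matrix $Q$ and scalars $u_i\in\mathbb F$ satisfy

$$\xi_iQ\xi_j^H+u_i+u_j^*=0\quad\text{whenever } i=j \text{ or } \{i,j\}\text{ is an edge},\tag{5}$$

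then $Q=0$.

*Proof.* First note that, on any graph, (5) with $Q=0$ says that $u$ is purely imaginary and constant on each connected component. If $\mathbb F=\mathbb R$, this means $u=0$.

The conclusion states that $Q\mapsto(\xi_iQ\xi_j^H)$ is injective modulo a fixed subspace. This real-linear map has coefficients polynomial in the real coordinates of $\xi$. Injectivity is the nonvanishing of some minor, so it suffices to find one good $\xi$.

We use induction on $d$, the case $d=0$ being trivial. Let $v$ be a leaf of a spanning tree. Then $\mathcal H-v$ is connected and has degrees at least $d-1$. By induction, choose vectors $\eta_i\in\mathbb F^{d-1}$ that are good for $\mathcal H-v$, and such that the vectors $(\eta_i,1)$ at $d$ neighbors of $v$ are independent. Set $\xi_i=(\eta_i,0)$ for $i\ne v$ and $\xi_v=(0,1)$. Suppose (5) holds, and write

$$Q=\begin{bmatrix}Q'&b\\ b^H&\gamma\end{bmatrix}.$$

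The equations on $\mathcal H-v$ give $Q'=0$, so $u$ is an imaginary constant there. Subtracting this constant from every $u_i$ preserves (5), so we may assume $u_i=0$ for $i\neq v$. The edges at $v$ give $\eta_ib+u_v^*=0$, whence $b=0$ and $u_v=0$. The equation for $i=j=v$ gives $\gamma=0$. ∎

**Proposition 1.** For almost every $X$, every edge set $\mathcal E$ of deficiency $r\ge1$ has $|\mathcal E|\ge e_\beta(r)$.

*Proof.* Let $F(X)=\pi_{\mathcal E}(XX^H)$. Its differential at $X$ is $D(Z)=\pi_{\mathcal E}(XZ^H+ZX^H)$. Write $X=[\,z\ \ \tilde X\,]$, where $z$ is the first column and $\tilde X$ has rows $\tilde x_i$. Outside a null set, the following hold.

- $X$ is in general position, and all $z_i\ne0$.
- For each $\mathcal E$, the differential has its maximal rank at $X$.
- The vectors $\xi_i=\tilde x_i/z_i$ satisfy Lemma 1, with $d=K-1$, for every admissible graph on a subset of $[p]$.

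The last property follows from Fubini's theorem, by fixing $z$.

Let $N$ be the range of a completion of maximal rank $q=p-r$. Every completion has its range in $N$, since otherwise averaging would give a completion of larger rank. Let $N^K$ be the space of $p\times K$ matrices with columns in $N$. In particular, $X\in N^K$.

*Step 1: $\ker D\subseteq N^K$.* By the constant rank theorem, the set $\{X':F(X')=F(X)\}$ is, near $X$, a manifold with tangent space $\ker D$. For each of its points, $X'X'^H$ is a completion, so $X'\in N^K$. This proves the inclusion. Since $N^K$ has codimension $\beta Kr$,

$$\dim\operatorname{im}D=\beta Kr+\dim D(N^K).\tag{6}$$

*Step 2: $D$ is not onto.* Otherwise $F(X)-\delta I=F(X')$ for some $X'$ and some $\delta>0$. Then $X'X'^H+\delta I$ would be a nonsingular completion, contradicting $r\ge1$. Hence

$$\dim\operatorname{im}D\le p+\beta|\mathcal E|-1.\tag{7}$$

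Take a nonzero $\Omega\in\mathbb V_{\mathcal E}$ orthogonal to the image. Then $\operatorname{Re}\operatorname{tr}(Z^H\Omega X)=0$ for all $Z$, so $\Omega X=0$. By general position, each nonzero row of $\Omega$ has at least $K+1$ nonzero entries. Therefore $\mathcal E$ contains a connected subgraph $\mathcal H$ with all degrees at least $K$.

Let $c$ be the number of connected components of $([p],\mathcal E)$. The block-diagonal part of $S$ along these components is a completion. The block containing $\mathcal H$ has rank $K$, and the other blocks are nonzero. Thus

$$c\le q-K+1.\tag{8}$$

*Step 3: a lower bound on $\dim D(N^K)$.* For $w\in N$ and Hermitian $Q$ of size $K-1$, the matrix $Z=[\,w\ \ \tilde XQ/2\,]$ lies in $N^K$, and

$$D(Z)=\pi_{\mathcal E}\big(\tilde XQ\tilde X^H+wz^H+zw^H\big).$$

Suppose this vanishes. Dividing entry $(i,j)$ by $z_iz_j^*$ gives (5) on $\mathcal E$, with $u_i=w_i/z_i$. Lemma 1, applied to $\mathcal H$, gives $Q=0$. Then $u$ is imaginary and constant on components. So the kernel of $(Q,w)\mapsto D(Z)$ has dimension at most $(\beta-1)c$. By (8),

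$$\dim D(N^K)\ \ge\ K-1+\beta\binom{K-1}2+\beta q-(\beta-1)c\ \ge\ q+\beta\binom K2 .$$

Combining this with (6), (7) and $p-q=r$ gives

$$\beta|\mathcal E|\ge\beta Kr+\beta\binom K2-(r-1).$$

Since $|\mathcal E|$ is an integer, the claim follows. ∎

### 5.2. Large eigenvalues require large entries

Suppose that $S$ has positive diagonal and nullity $m'\ge1$. For $1\le r\le m'$, let $\nu(r)$ be the least size of an edge set of deficiency at least $r$. The empty graph has deficiency $0$ and the complete graph has deficiency $m'$, so $1\le\nu(r)\le\binom p2$. Put

$$\Lambda(S)=\max_{1\le r\le m'}\frac{r}{2\nu(r)} .$$

For $\Phi\succ0$, put $\tau=\operatorname{tr}(S\Phi)$. Let $a_1\ge a_2\ge\cdots$ be the moduli of the entries of $\Phi$ above the diagonal, and let $a_1'\ge a_2'\ge\cdots$ be its diagonal entries. Constants $C$ may depend on the data and the parameters, but not on $\Phi$.

**Lemma 2.** For all $\Phi\succ0$,

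$$\phi_r(\Phi)\le C(\tau+a_{\nu(r)})\quad(r\le m'),\qquad \phi_r(\Phi)\le C\tau\quad(r>m').$$

If $X$ is in general position, then also $\phi_r(\Phi)\le C(\tau+a'_{K+r})$ for $r\le m$.

*Proof.* Let $\Sigma\succeq0$ have nullity less than $r$ and least nonzero eigenvalue $\gamma$. Its range contains a unit vector $v$ in the span of the top $r$ eigenvectors of $\Phi$. Since $\Sigma\succeq\gamma vv^H$,

$$\gamma\,\phi_r(\Phi)\le\operatorname{tr}(\Sigma\Phi).\tag{9}$$

For $r>m'$, take $\Sigma=S$.

For $r\le m'$, let $\mathcal E$ be the positions of $a_1,\dots,a_{\nu(r)-1}$. By definition of $\nu$, it has a completion $\Sigma$ of nullity less than $r$. The matrix $\Sigma-S$ vanishes on $\mathcal E$ and on the diagonal, so

$$\operatorname{tr}(\Sigma\Phi)\le\tau+a_{\nu(r)}\sum_{i,j}|\Sigma_{ij}-S_{ij}| .$$

There are finitely many edge sets. Fixing one completion of least nullity for each gives a uniform $C$.

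For the last claim, let $J$ consist of all indices except those of $a'_1,\dots,a'_{K+r-1}$. Obtain $\Sigma$ from $S$ by adding $1$ to the diagonal entries in $J$. Its null vectors correspond to the linear relations among the other $K+r-1$ rows of $X$, so its nullity is $r-1$. Also $\operatorname{tr}(\Sigma\Phi)\le\tau+p\,a'_{K+r}$. Apply (9), noting that there are finitely many $J$. ∎

We also use the following inequality. For $b_1\ge b_2\ge\dots\ge0$ and any nondecreasing sequence of indices $\kappa(r)$,

$$\sum_r b_{\kappa(r)}\le\Big(\max_r\frac r{\kappa(r)}\Big)\sum_jb_j .\tag{10}$$

Indeed, if exactly $r\ge1$ terms on the left exceed a level $\theta$, then at least $\kappa(r)$ of the $b_j$ do. Integrating over $\theta>0$ gives (10).

**Lemma 3.** Suppose that every $\hat S_k$ has positive diagonal.

(a) If $\lambda_e\ge\max_k\Lambda(\hat S_k)$, then $L$ is bounded below. If the inequality is strict, then $L$ is well posed.

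(b) Suppose each $X_k$ has a stress $\Omega_k\succeq0$ of rank $r\ge1$ on a common edge set of size at most $e$. Then $L$ is not well posed for $\lambda_e\le r/(2e)$, and $\inf L=-\infty$ for $\lambda_e<r/(2e)$.

*Proof.* (a) Consider one band. Since $\tau+a\le(\tau+\epsilon)(1+a/\epsilon)$, Lemma 2 and (10) give

$$\ln|\Phi|\le p\ln\big(C(\tau+\epsilon)\big)+\sum_{r\le m'}\psi(a_{\nu(r)})\le C'+\frac\tau2+\Lambda(S)\sum_{i\ne j}\psi(|\Phi_{ij}|).$$

By monotonicity, $\psi(\|\Phi^{(ij)}\|)\ge M^{-1}\sum_k\psi(|[\Phi_k]_{ij}|)$. Therefore

$$L\ge\sum_k\Big[\tfrac12\operatorname{tr}(\hat S_k\Phi_k)+\big(\lambda_e-\Lambda(\hat S_k)\big)\sum_{i\ne j}\psi\big(|[\Phi_k]_{ij}|\big)\Big]-C'' .$$

This proves boundedness below. In the strict case, the trace terms and all off-diagonal entries are bounded on a sublevel set. By Lemma 2, so is each $\phi_1(\Phi_k)$. Since $-\sum_k\ln|\Phi_k|\le L$, the smallest eigenvalues are bounded away from zero. Continuity of $L$ gives compactness.

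(b) Take $\Phi_k=I+t\Omega_k$. The trace terms do not depend on $t$, and $\ln|\Phi_k|=r\ln t+O(1)$. Hence $L\le M(2e\lambda_e-r)\ln t+O(1)$ as $t\to\infty$. ∎

### 5.3. Stresses with the fewest edges

Let $X$ be in general position. Let $B$ consist of the last $K-2$ nodes, so that the other nodes are $1,\dots,m+2$. Choose $W\in\mathbb F^{K\times2}$ of rank two with $x_iW=0$ for $i\in B$. Put $y_i=x_iW$ for $i\notin B$. By general position, any two of the $y_i$ are independent.

When $\mathbb F=\mathbb C$, the Hermitian $2\times2$ matrices $P_i=y_i^Hy_i$ can be viewed as vectors in $\mathbb R^4$. Call a set of nodes outside $B$ *alternating* if the determinants $\det[P_{i_1}\ P_{i_2}\ P_{i_3}\ P_{i_4}]$, over all $i_1<i_2<i_3<i_4$ in the set, are nonzero and have the same sign. This does not depend on the choice of $W$.

**Lemma 4.** Let $1\le r\le m$. Then $X$ has a positive semidefinite stress of rank $r$ on each of the following.

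(a) An edge set of size $Kr+\binom K2$ that does not depend on $X$.

(b) An edge set of size $e_1(r)$, if $\mathbb F=\mathbb R$.

(c) An edge set of size $e_2(r)$ that depends only on $A$, if $\mathbb F=\mathbb C$ and $A$ is an alternating set of $r+2$ nodes.

*Proof.* For each triple $T$ outside $B$, general position gives a row vector $v_T$ with $v_TX=0$ and support exactly $T\cup B$. Consider a list of $r$ triples in which each triple after the first consists of a new node and a pair from an earlier triple. The vectors $v_T$ are then independent. So, for any weights $\omega_T>0$,

$$\Omega=\sum_T\omega_T\,v_T^Hv_T$$

is a positive semidefinite stress of rank $r$. The first triple contributes $\binom{K+1}2$ edges, and each later one contributes $K$. This proves (a).

We now choose the weights so that some entries cancel. If $T=\{a,b,c\}$ and $y_c=s_cy_a+t_cy_b$, then $v_TXW=0$ gives

$$[v_T^Hv_T]_{ab}=|v_T(c)|^2\,s_c^*t_c .\tag{11}$$

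(b) Write $y_i$ as a nonzero real multiple of $(\cos\theta_i,\sin\theta_i)$, and relabel so that $0\le\theta_1<\theta_2<\dots<\pi$. For fixed $a<b$, the sign of $s_ct_c$ is a fixed sign times that of $\sin(\theta_b-\theta_c)\sin(\theta_c-\theta_a)$. It therefore takes opposite values for $a<c<b$ and for $c>b$.

Use the triples $\{1,j,j+1\}$ for $2\le j\le r+1$. For $3\le j\le r+1$, the pair $\{1,j\}$ lies in exactly two of them, with third nodes $j-1$ and $j+1$. Their contributions (11) have opposite signs. Choosing the positive weights successively cancels all $r-1$ of these entries.

(c) Label the nodes of $A$ as $1,\dots,r+2$, in increasing order. Take any five nodes $c_1<a<c_2<b<c_3$. By Cramer's rule, the linear relation among their five vectors $P_i$ has alternating signs:

$$\mu_1P_{c_1}+\mu_2P_{c_2}+\mu_3P_{c_3}=\mu P_a+\mu'P_b,$$

with all coefficients positive. The matrices $y_a^Hy_a$, $y_a^Hy_b$, $y_b^Hy_a$, $y_b^Hy_b$ are independent over $\mathbb C$. Comparing coefficients of $y_a^Hy_b$ gives

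$$\sum_{l=1}^3\mu_l\,s_{c_l}^*t_{c_l}=0.\tag{12}$$

By (11) and (12), any positive weight on $\{a,b,c_1\}$ can be matched by positive weights on $\{a,b,c_2\}$ and $\{a,b,c_3\}$ that cancel entry $(a,b)$.

Put $\ell=\lfloor(r-1)/2\rfloor$. Set $n_0=1$, $n_j=2j$ for $1\le j\le\ell+1$, and $n_{\ell+2}=2\ell+3$. Start with the triple $\{n_0,n_1,n_2\}$. For $j=1,\dots,\ell$, append

$$\{n_j,\,2j+1,\,n_{j+1}\}\qquad\text{and}\qquad\{n_j,\,n_{j+1},\,n_{j+2}\}.$$

If $r$ is even, finally append $\{r,r+1,r+2\}$. This is a list of $r$ triples of the required form.

For $1\le j\le\ell$, the pair $\{n_j,n_{j+1}\}$ lies in exactly three triples: the earlier triple $\{n_{j-1},n_j,n_{j+1}\}$ and the two appended at step $j$. Moreover,

$$n_{j-1}<n_j<2j+1<n_{j+1}<n_{j+2}.$$

So the two weights introduced at step $j$ can be chosen to cancel this entry. This removes $\ell$ edges and leaves $e_2(r)$. ∎

### 5.4. Proof of Theorem 1

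By (A1), the $np$ observations have a positive definite covariance matrix. The sampled sines and cosines at the Fourier frequencies in $(0,1/2)$ are linearly independent. Hence $(X_1,\dots,X_M)$ has an everywhere positive joint density. In particular, each $X_k$ is a.s. in general position.

Since $e_2$ is increasing, Proposition 1 gives $\nu(r)\ge e_2(r)$ a.s. in each band. Thus $\Lambda(\hat S_k)\le\lambda^\star$, and Lemma 3(a) proves the "if" statements in parts 1 and 2.

For the converses, condition on the rows in $B$ of all bands. The vectors $y_i$ of all bands then have a positive joint density. Being alternating is an open condition, and it can be satisfied. Indeed, for $y_i=(1,\ i+\iota\, i^2)$, the matrix $P_i$ has coordinates $(1,i,i^2,i^2+i^4)$, and the determinant equals

$$(i_1+i_2+i_3+i_4)\prod_{a<b}(i_b-i_a)>0 .$$

So, with positive probability, $\{1,\dots,m+2\}$ is alternating in every band. Apply Lemmas 4(c) and 3(b), with $r$ attaining the maximum in (3). This completes parts 1 and 2.

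Part 3 follows from Lemmas 4(a) and 3(b) with $r=m$.

The first statement of part 4 follows from part 1 and (4). For the second, note that $r/(2e_2(r))\to1/(2K-1)$, and fix $r$ with $r/(2e_2(r))>\lambda_e$. Each determinant above is a nonzero polynomial in the $y_i$, so a.s. none vanishes. Color each 4-subset of $\{1,\dots,m+2\}$ by the signs of its determinants in the $M$ bands. There are at most $2^M$ colors.

By Ramsey's theorem, once $m$ exceeds a bound depending only on $r$ and $M$, there is a set of $r+2$ nodes all of whose 4-subsets have the same color. This set is alternating in every band. Lemmas 4(c) and 3(b) give $\inf L=-\infty$. ∎

### 5.5. Proof of Theorem 2

Almost surely, $X$ is in general position and satisfies Proposition 1, so $\nu(r)\ge e_1(r)$. Put $t_r=\min(a_{e_1(r)},a'_{K+r})$ for $r\le m$. Lemma 2 gives

$$\phi_r(\Phi)\le C(\tau+1)\max(1,t_r)\quad(r\le m),\qquad\phi_r(\Phi)\le C(\tau+1)\quad(r>m).$$

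Both $r/e_1(r)$ and $r/(K+r)$ increase with $r$. Two applications of (10) therefore give

$$\sum_jg(a_j)\ge\frac{e_1(m)}m\sum_{r=1}^mg(t_r),\qquad\sum_ig_D(a_i')\ge\frac pm\sum_{r=1}^mg_D(t_r).$$

Consequently,

$$L_{\mathbb R}(\Phi)\ge\frac\tau2-C'+\frac1m\sum_{r=1}^mh(t_r).$$

If $h$ is bounded below, so is $L_{\mathbb R}$. If $h\to\infty$, then $\tau$ and $t_1$ are bounded on sublevel sets, and hence so is $\phi_1(\Phi)$. Compactness follows as in Lemma 3(a).

Conversely, take $\Omega$ from Lemma 4(b) with $r=m$, scaled so that its entries have modulus at most one. By monotonicity of the penalties,

$$L_{\mathbb R}(I+t\Omega)\le h(1+t)+C\qquad\text{for all }t\ge0 .$$

If $h$ is unbounded below, so is $L_{\mathbb R}$. If $h$ does not tend to infinity, some sublevel set is unbounded. ∎

### 5.6. Proof of Theorem 3

*Part 1.* The block-diagonal part of $S$ along the components of $\mathcal E$ is a completion. Its rank is at least the number of components, which is at least $p-|\mathcal E|$. Thus $\nu(r)\ge r$ and $\Lambda(S)\le1/2$, and Lemma 3(a) applies. For sharpness, let the first two rows of each $X_k$ be equal. This gives a rank-one semidefinite stress on one edge, and Lemma 3(b) applies.

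*Part 2.* Given $\mathcal E$, repeatedly delete nodes of degree less than $K$, and let $R$ be the set that remains. On $R$, the submatrix $S_{RR}$ is a completion of nullity $\max(|R|-K,0)$. We restore the deleted nodes in reverse order without increasing the nullity.

Let $\Sigma$ be a completion on the current node set $V$. Let $v$ be the next node, with neighbors $J\subseteq V$, where $|J|<K$. Replace $\Sigma$ by $(1-\delta)S_{VV}+\delta\Sigma$, which is a completion of no larger nullity. By general position, for small $\delta>0$,

$$\begin{bmatrix}\Sigma_{JJ}&S_{Jv}\\ S_{vJ}&S_{vv}\end{bmatrix}\succ0 .$$

Write $\Sigma$ as a Gram matrix. In the span of the vectors of $J$ there is a vector with the inner products prescribed for $v$, and its squared norm is less than $S_{vv}$. Add a component in a new orthogonal direction to reach $S_{vv}$. The resulting completion has size and rank both larger by one.

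Hence deficiency $r\ge1$ forces $|R|\ge K+r$, and so $|\mathcal E|\ge K(K+r)/2$. This gives $\Lambda(S)\le m/(Kp)=1/K-1/p$, and Lemma 3(a) applies.

For sharpness, let $Kp$ be even. There is a $K$-connected graph on $p$ nodes with $Kp/2$ edges [20]. By [21], the nodes of any $K$-connected graph on $p$ nodes can be assigned vectors in $\mathbb R^{p-K}$ such that nonadjacent nodes receive orthogonal vectors and any $p-K$ vectors are independent. Their Gram matrix $\Omega$ has rank $m$ and is supported on the graph and the diagonal.

Let the columns of $X$ be a basis of $\ker\Omega$. No nonzero vector of this kernel vanishes at $K$ positions, so $X$ is in general position. Take every $X_k=X$, and apply Lemma 3(b) with $r=m$ and $e=Kp/2$. ∎

### 5.7. Proof of Corollary 1

The penalty in $U$ grows linearly in every off-diagonal entry. So, up to an additive constant, $U$ lies above the cost (1) with $\lambda_1=1$ and $\lambda_2=0$. That cost is well posed by Theorem 3. Together with strict convexity, this shows that (2) has a unique solution. Since $U$ majorizes $L$, the values of $L$ along the iterates do not increase.

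Suppose the iterates converge to $\{\bar\Phi\}$ along a subsequence $s_1<s_2<\cdots$. The limit is positive definite because $L$ stays bounded above. For any $\{\Psi\}$,

$$L(\{\Phi\}^{(s_{j+1})})\le L(\{\Phi\}^{(s_j+1)})\le U(\{\Psi\}\mid\{\Phi\}^{(s_j)}).$$

Passing to the limit shows that $\{\bar\Phi\}$ minimizes $U(\cdot\mid\{\bar\Phi\})$, so it is a fixed point. This proves the statement for well posed $L$.

Next restrict $L$ to the tuples with one given zero pattern. On this set $L$ is smooth, and its gradient vanishes at every fixed point, where it equals the gradient of $U$. The gradient is a semialgebraic function. Its zero set is therefore a finite union of connected smooth manifolds [22, Sec. 2.9], and $L$ is constant on each. There are finitely many patterns, so $L$ has a finite lower bound $L_0$ on the set of fixed points.

If $\inf L=-\infty$, the open set $\{L<L_0\}$ is nonempty. Iterates started there have no bounded subsequence, since a limit point would be a fixed point with value below $L_0$. ∎

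## 6. Numerical Examples

All values below are evaluations of the formulas above. No simulation is involved.

**A small case.** Let $p=5$ and $K=2$. A single null vector gives a stress of rank one on three edges, and hence failure for $\lambda_e<1/6$. Three triples give rank three on seven edges, and failure for $\lambda_e<\lambda_\circ=3/14$. The cancellation (12) leaves the six edges of the complete bipartite graph on $2+3$ nodes, and gives $\lambda^\star=1/4$.

**The synthetic setting of [1].** Here $p=128$ and $M=4$. All entries of the table are weights per ordered pair, as in (1). The last two columns concern one real covariance matrix of rank $K$, with unpenalized diagonal. The non-existence bound of [7] is $6.15\times10^{-5}$ in every row.

| $K$ | $\lambda_\circ$ | $\lambda^\star$ | $1/K-1/p$ | Real threshold (Theorem 2) | Sufficient bound of [7] |
|---|---|---|---|---|---|
| 15 | 0.03139 | 0.03240 | 0.05885 | 0.03347 | 56.5 |
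| 31 | 0.01397 | 0.01416 | 0.02445 | 0.01437 | 48.5 |
| 63 | 0.005374 | 0.005402 | 0.008061 | 0.005431 | 32.5 |
| 127 | $6.15\times10^{-5}$ | $6.15\times10^{-5}$ | $6.15\times10^{-5}$ | $6.15\times10^{-5}$ | 0.5 |

**Rescaled penalties.** In [5], the LSP is multiplied by $\epsilon$ so that its slope at the origin equals a lasso weight $\lambda$. With one attribute per node, this gives $\lambda_1=\alpha\lambda\epsilon$ and $\lambda_2=(1-\alpha)\sqrt M\lambda\epsilon$. Take $\epsilon=10^{-4}$, $\alpha=0.1$, $M=4$, $p=128$ and $K=15$, all values used in [1]. Then $\lambda_e=5.5\times10^{-5}\lambda$, and the unconstrained cost is a.s. unbounded below for every $\lambda\le570$. This does not conflict with the local results of [1], [5], but in this regime the estimator cannot be defined as a global minimizer.

## 7. Conclusions

We determined the exact threshold for almost sure existence of the sparse-group log-sum estimator of the inverse PSD when $K<p$. The threshold applies to $\lambda_1+\lambda_2/M$, and it increases to $1/(2K-1)$ as the dimension grows. Above it, the reweighting iterates stay bounded. Whenever the cost is unbounded below, they diverge from an open set of initial points. The same edge count gave an exact criterion for general separable penalties with real data.

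## References

[1] J. K. Tugnait, "Sparse-group log-sum penalized graphical model learning for time series," arXiv:2204.13824, 2022.

[2] R. Dahlhaus, "Graphical interaction models for multivariate time series," *Metrika*, vol. 51, 2000.

[3] A. Jung, G. Hannak and N. Goertz, "Graphical LASSO based model selection for time series," *IEEE Signal Process. Lett.*, vol. 22, 2015.

[4] E. J. Candès, M. B. Wakin and S. P. Boyd, "Enhancing sparsity by reweighted $\ell_1$ minimization," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[5] J. K. Tugnait, "On conditional independence graph learning from multi-attribute Gaussian dependent time series," arXiv:2512.07557, 2025.

[6] P.-L. Loh and M. J. Wainwright, "Support recovery without incoherence: A case for nonconvex regularization," *Ann. Statist.*, vol. 45, 2017.

[7] J. S. Carter, "Existence of penalised likelihood estimates and posterior propriety of separable prior distributions for Gaussian precision matrices," arXiv:2505.20005.

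[8] J. S. Carter and C. Molinari, "Existence and optimisation of the partial correlation graphical lasso," arXiv:2510.25712, 2025.

[9] C. Uhler, "Geometry of maximum likelihood estimation in Gaussian graphical models," *Ann. Statist.*, vol. 40, 2012.

[10] E. Gross and S. Sullivant, "The maximum likelihood threshold of a graph," *Bernoulli*, vol. 24, 2018.

[11] D. I. Bernstein, S. Dewar, S. J. Gortler, A. Nixon, M. Sitharam and L. Theran, "Maximum likelihood thresholds via graph rigidity," arXiv:2108.02185.

[12] H. Zou and R. Li, "One-step sparse estimates in nonconcave penalized likelihood models," *Ann. Statist.*, vol. 36, 2008.

[13] S. J. Gortler and D. P. Thurston, "Characterizing the universal rigidity of generic frameworks," *Discrete Comput. Geom.*, vol. 51, 2014.

[14] S. D. Kelly and A. Micheletti, "A class of minimal generically universally rigid frameworks," arXiv:1412.3436, 2014.

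[15] L. Asimow and B. Roth, "The rigidity of graphs," *Trans. Amer. Math. Soc.*, vol. 245, 1978.

[16] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[17] R. Connelly and W. Whiteley, "Global rigidity: The effect of coning," *Discrete Comput. Geom.*, vol. 43, 2010.

[18] R. Connelly and S. J. Gortler, "Universal rigidity of complete bipartite graphs," *Discrete Comput. Geom.*, vol. 57, 2017.

[19] E. Ben-David, "Sharp lower and upper bounds for the Gaussian rank of a graph," *J. Multivariate Anal.*, vol. 139, 2015.

[20] F. Harary, "The maximum connectivity of a graph," *Proc. Natl. Acad. Sci. USA*, vol. 48, 1962.

[21] L. Lovász, M. Saks and A. Schrijver, "Orthogonal representations and connectivity of graphs," *Linear Algebra Appl.*, vol. 114/115, 1989; correction, vol. 313, 2000.

[22] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
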